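# Exact PPS Sampling from Unaggregated Streams with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming schemes for exact probability proportional to size (PPS) sampling assume that each item arrives once, carrying its full weight. In an *unaggregated* stream, a key may arrive many times and its weight is the sum of its increments. With $U$ possible keys, merely deciding whether a PPS sample of size $n$ exists then takes $\Omega(U)$ bits of memory. We show that, whenever such a sample exists, it can nevertheless be drawn in one pass with $O(n\log U+\log^2U)$ words. The appearance probabilities are exact, and the sample size and memory bound hold on every run. When no such sample exists, the scheme enforces either exact proportionality, as in EB-PPS, or exact capped proportionality, as in VarOpt. With $O(\varepsilon^{-1}n\log U+\log^2U)$ words, its proportionality constant is within a factor $1-\varepsilon$ of the best possible. We prove that neither best constant is attainable in polylogarithmic memory and that, for exact proportionality, the dependence on $n/\varepsilon$ is optimal up to logarithmic factors. The scheme is mergeable, takes $O(1)$ expected amortized time per update, and has variance within a factor $1+\varepsilon$ of sampling with replacement. It rests on an unbiased weight estimator that never falls on the wrong side of a threshold chosen at query time.

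## 1. Introduction

A PPS sample of size $n$ is a set $S$ of $n$ distinct items in which item $i$ appears with probability $nw_i/W$, where $w_i$ is its weight and $W$ is the total weight. Such a sample can be passed to an analysis that knows nothing about the weights. It exists if and only if $nw_{\max}\le W$, and we then call the weights *feasible*.

There are two established compromises for infeasible weights. Chao's scheme [3] and VarOpt [6] keep the sample size and use the *capped* probabilities $\min(1,\tau^*w_i)$. Here $\tau^*$ is the least value for which these sum to $n$, or to the number of items if that is smaller. The EB-PPS scheme of Hentschel, Haas and Tian [11] treats $n$ as an upper bound and uses the *proportional* probabilities $\rho^*w_i$, where
$$\rho^*=\min(n/W,\;1/w_{\max})$$
is the largest possible constant. All three schemes make one pass and use $O(n)$ words.

They also require each item to arrive once with its full weight. This fails when we sample network flows from packets, customers from transactions, or distinct queries from a log. The stream then consists of increments to keys, and a small-memory algorithm cannot know the weights even of the keys it samples.

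To see the difficulty, take $n=2$. Suppose that $N$ keys each receive weight 1, after which some key $c$ receives $N-2$. If $c$ was among the first $N$ keys, it holds half of the total weight and must appear on every run. Otherwise it must be omitted with probability exactly $1/(N-1)$. The algorithm cannot afford to remember which case holds.

Existing methods for unaggregated data give other guarantees. Sample-and-hold [10] and bottom-$k$ sketches [7] return distinct keys, but their appearance probabilities are not proportional to the weights. Truly perfect samplers [13] make single draws with exact probabilities, so repeated draws contain duplicates. Bernoulli factories [17] produce fixed-size samples with exact unknown marginals, but need an unbounded number of observations.

The closest work is that of Cohen et al. [5] and Ting [21], who maintain sparse unbiased estimates of the weight vector. Cohen et al. also show that no scheme in their bounded-summary framework is variance optimal. With $M$ counters, estimates of this kind overshoot by at most $W/M$. Rounding them therefore gives an exact PPS sample if $nw_{\max}\le(1-\delta)W$ and $M\ge n/\delta$. This memory bound degenerates as $\delta\to0$. The approach also fails to give exact capped probabilities when some key is near the cap. In both cases, the estimate of a probability can cross 1 when the probability itself does not.

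We remove this obstacle with a scheme called *Exact Unaggregated PPS* (EU-PPS). For all feasible weights, it returns exactly $n$ keys with exactly the probabilities $nw_i/W$. For infeasible weights, it returns at most $n$ keys with probabilities exactly $\rho w_i$ or exactly $\min(1,\tau w_i)$, as the user prefers. The constant $\rho$ or $\tau$ is within a factor $1-\varepsilon$ of its best value, and we prove that some such loss is unavoidable.

The example suggests why this is possible. The algorithm need not know whether $c$ occurred earlier. It only needs to be *certain* that $c$ did not occur on roughly a $1/N$ fraction of runs, and tracking a small random part of the key space provides such certainty. The difficulty is that the tracked part may receive far more than its share of the stream. We cannot enlarge the memory on those runs, and ignoring them would introduce bias. We instead use an importance weight that is small when the tracked part is overloaded and whose mean is exactly 1.

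EU-PPS retains the operational advantages of EB-PPS. It needs no knowledge of the stream length, accepts arbitrary positive real increments, and takes constant expected amortized time per update. Its summaries can be merged even when they share keys. Section 5 shows that its samples are also statistically accurate.

Several ingredients are standard: the Misra–Gries summary [16] in batched and mergeable form [1, 2], the unbiased summaries of [5, 21], pivotal sampling [8], nested subsampling of keys [12], and importance weighting along a random path [14]. The new ingredient is the estimator built from them in Theorem 5.

## 2. Overview of EU-PPS Sampling

Keys are $d$-bit strings, so there are $U=2^d$ of them. An update $(i,a)$ adds $a>0$ to $w_i$. The stream and the query time are fixed independently of the algorithm's random choices. As in [11], arithmetic is exact, and a word holds a key or a number. We write $|x|=\sum_i x_i$ for a nonnegative vector $x$, and $t_+=\max(t,0)$.

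EU-PPS maintains $W$ and two independent copies of a data structure that we call a *cascade*, with an integer parameter $M\ge4d$. A cascade exposes a sparse vector $r$ with $0\le r\le w$. This vector is determined by the stream, so it is the same in both copies. The remainder $e=w-r$ is not stored, but its total $E=|e|$ is. We put $D=E/M$. The cascade also exposes a sparse random vector $y\ge0$, and these quantities satisfy
$$e_i\le D,\qquad |y|=E,\qquad \mathbb E[y]=e,\qquad |y_i-e_i|\le D. \tag{1}$$

Cascades have three methods, which are constructed in Section 3.

1. **Insert** processes an update.
2. **Probe**$(i,T)$ takes a key $i$ and a fixed threshold $T$. It returns a number $z$ such that
   - (P1) $\mathbb E[z]=w_i$ and $|z-w_i|\le32D$;
   - (P2) $z\le T$ if $w_i\le T$, and $z\ge T$ if $w_i\ge T$;
   - (P3) $z\ge r_i$ if $r_i\ge T$.
3. **Union** combines the cascades of two streams.

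All of the inequalities above hold on every run.

We also use ordered pivotal sampling [8], written **Round**$(v)$. Given a vector $v$ with entries in $[0,1]$, it returns a set of size $\lfloor|v|\rfloor$ or $\lceil|v|\rceil$ that contains each $i$ with probability $v_i$. Its running time is linear in the number of nonzero entries.

Algorithm 1 extracts a sample. The mode, proportional or capped, can be chosen at query time.

> **Algorithm 1: EU-PPS output**
>
> 1. If $E=0$, then $w=r$. Compute the probabilities $\rho^*w_i$ or $\min(1,\tau^*w_i)$, apply Round, and return the result.
> 2. In proportional mode, set $T=\max(W/n,\max_i r_i)$. In capped mode, let $T>0$ solve $\sum_i\min(r_i,T)+E=nT$.
> 3. Set $H=\{i:r_i\ge T/2\}$.
> 4. Using the first cascade, set $u_i=\text{Probe}(i,T)$ for $i\in H$ and $u_i=r_i+y_i$ otherwise. Set $\Delta=W-|u|$. Let $q$ be the restriction of $y$ to keys outside $H$, scaled to have total 1.
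> 5. In proportional mode, set $\bar u=u$ and $\phi=(2/T)\max_i(u_i-T)_+$. In capped mode, set $\bar u_i=\min(u_i,T)$ and $\phi=0$.
> 6. Repeat lines 4 and 5 with the second cascade, obtaining $u',\Delta',q',\bar u',\phi'$.
> 7. Return Round$(v)$, where
> $$v=\frac{(1-\phi')\bar u+\Delta' q+(1-\phi)\bar u'+\Delta q'}{2T}.$$

The terms containing $\Delta$ and $\Delta'$ restore the correct total. The factors $1-\phi$ and $1-\phi'$ shrink the sample when a probe reveals that some weight exceeds $T$. Each cascade corrects the other, so the corrections preserve proportionality.

Let $n^*$ denote the sum of the target probabilities, $\rho^*w_i$ or $\min(1,\tau^*w_i)$, for the chosen mode.

**Theorem 1.** *Let $0<\varepsilon<1$ and $M\ge\max(500n/\varepsilon,4d)$. For every nonempty stream, Algorithm 1 returns a set $S$ with $\lfloor(1-\varepsilon)n^*\rfloor\le|S|\le n$. Moreover:*

*(i) In proportional mode, $\Pr(i\in S)=\rho w_i$ for all $i$, where $(1-\varepsilon)\rho^*\le\rho\le\rho^*$.*

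*(ii) In capped mode, $\Pr(i\in S)=\min(1,\tau w_i)$ for all $i$, where $(1-\varepsilon)\tau^*\le\tau\le\tau^*$.*

*(iii) If the weights are feasible, then in both modes $|S|=n$ and $\Pr(i\in S)=nw_i/W$ for all $i$.*

*Proof.* The case $E=0$ is immediate, so suppose that $E>0$. Put $\gamma=n/M\le\varepsilon/500$. In capped mode, $T$ exists and is unique because $\sum_i\min(r_i/T,1)+E/T$ decreases continuously and strictly from $\infty$ to 0.

In both modes, $T$ and $H$ are deterministic and $\sum_i\min(r_i,T)+E\le nT$. Hence
$$|H|\le2n,\qquad D\le\gamma T.$$
By (1), the mass of $y$ outside $H$ is at least $E-4nD\ge E/2$. Thus $q$ is well defined and $q_i\le2y_i/E$. Since $\Delta=\sum_{i\in H}(r_i+y_i-u_i)$, properties (1) and (P1) give
$$\mathbb E[u]=w,\qquad \mathbb E[\Delta]=0,\qquad |\Delta|\le66nD=66\gamma E,\qquad u_i\le r_i+33D.$$
In proportional mode we have $r_i\le T$, so $0\le\phi\le66\gamma$ in both modes. The same statements hold for the primed quantities.

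We first check that $0\le v_i\le1$. For $i\notin H$, we have $y_i\le u_i=\bar u_i\le(1/2+2\gamma)T$. Therefore
$$0\le(1-198\gamma)u_i\le(1-\phi')\bar u_i+\Delta'q_i\le(1+132\gamma)u_i\le T,$$
and likewise with the cascades exchanged.

For $i\in H$, we have $q_i=q_i'=0$ and $u_i,u_i'\ge T/2-32D>0$, so $v_i\ge0$. The bound $v_i\le1$ is clear unless we are in proportional mode and one of $u_i,u_i'$ exceeds $T$. In that case both are at least $T-64D\ge T/2$. It follows that $\phi u_i'\ge u_i-T$ and $\phi'u_i\ge u_i'-T$, so
$$2Tv_i=(u_i-\phi u_i')+(u_i'-\phi'u_i)\le2T.$$

Because the cascades are independent and $\mathbb E[\Delta]=0$,
$$\Pr(i\in S)=\mathbb E[v_i]=\frac{(1-\mathbb E[\phi])\,\mathbb E[\bar u_i]}{T}. \tag{2}$$

Consider proportional mode. Equation (2) gives probabilities $\rho w_i$ with $\rho=(1-\mathbb E[\phi])/T$. Since $T\le1/\rho^*$, we have $\rho\ge(1-66\gamma)\rho^*$. Summing line 7 gives
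$$2T|v|=2W-\phi'|u|-\phi|u'|. \tag{3}$$
As $|u|,|u'|\le2W$, we obtain $(1-132\gamma)\rho^*W\le|v|\le W/T\le n$. This proves the size bounds. Finally, $\rho w_{\max}\le1$ and $\rho W\le n$ imply $\rho\le\rho^*$.

Now consider capped mode. By (P2), for $i\in H$ the variable $\bar u_i$ always equals $u_i$ if $w_i\le T$, and always equals $T$ otherwise. For $i\notin H$, both $u_i$ and $w_i$ are below $T$. Thus $\mathbb E[\bar u_i]=\min(w_i,T)$, and (2) gives capped probabilities with $\tau=1/T$. Also,
$$T|v|=W-\frac12\sum_{i\in H}\bigl((u_i-T)_++(u_i'-T)_+\bigr),\qquad nT=W-\sum_{i\in H}(r_i-T)_+. \tag{4}$$
By (P3) and the bound $u_i\le r_i+33D$, we have $0\le(u_i-T)_+-(r_i-T)_+\le33D$. Hence $(1-66\gamma)n\le|v|\le n$.

To compare $\tau$ with $\tau^*$, write
$$n-\sum_i\min(1,\tau w_i)=\tau\sum_i\bigl(\min(r_i,T)+e_i-\min(w_i,T)\bigr). \tag{5}$$
A summand on the right is zero if $w_i\le T$, and lies in $[0,D]$ otherwise. In particular, (5) is nonnegative. Since $E>0$, by (1) at least $M>n$ keys have positive weight, so $\tau\le\tau^*$. At most $n$ keys have $w_i>T$, so (5) is at most $\tau nD=\tau\gamma E$.

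On the other hand, at most $n$ keys have $\tau^*w_i>1$. The other keys have total weight at least $E-nD$, so (5) is at least $(\tau^*-\tau)(1-\gamma)E$. Comparing the two bounds gives $\tau\ge(1-\gamma)\tau^*$.

If the weights are feasible, then $T=W/n$ in both modes. By (P2), no entry of $u$ or $u'$ exceeds $T$. Thus $\phi=\phi'=0$, and (2)–(4) give (iii). ∎

The algorithm achieves (iii) without deciding whether the weights are feasible. Indeed, for $2\le n\le N=U/2$, that decision requires $\Omega(U)$ bits even with error probability $1/3$. Encode $x\in\{0,1\}^N$ by giving unit weight to key $i$ if $x_i=1$, and to key $N+i$ otherwise. Then add $N/(n-1)$ to a key $c\le N$. The result is feasible exactly when $x_c=0$. This is the Index problem, whose randomized one-way communication complexity is $\Omega(N)$ [15].

The next two theorems show that the loss in (i) and (ii) cannot be removed. They allow a scheme free access to its random bits and charge it for all other state.

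**Theorem 2.** *Let $m\ge1$ be an integer, $n\ge24m^2$, $0<\varepsilon\le1/12$ and $U\ge n/\varepsilon$. Suppose that a one-pass scheme with $s$ bits of memory satisfies*
$$(1-\varepsilon)\rho^*w_i\le\Pr(i\in S)\le\rho^*w_i$$
*on all streams with integer increments and $W\le n/\varepsilon$. Then*
$$s+n=\Omega\bigl(n\,\varepsilon^{-1+2/m}/m^2\bigr).$$

When $n\ge24\lceil\log_2(1/\varepsilon)\rceil^2$, this gives $s+n=\Omega\bigl(n/(\varepsilon\log^2(1/\varepsilon))\bigr)$. In particular, attaining $\rho^*$ exactly requires $s+n=\Omega(U/\log^2U)$ when $24d^2\le n\le U/12$.

The proof combines the Fourier method for one-way communication [9] with approximate degree, in the spirit of [20]. It uses two published facts.

- A real polynomial that is within less than $1/3$ of the OR function everywhere on $\{0,1\}^k$ has degree at least $\sqrt{k/6}$ [18].
- A polynomial $P$ of degree $\ell$ on the uniform Boolean cube satisfies $\|P\|_p\le(p-1)^{\ell/2}\|P\|_2$ for $p\ge2$ [19, Theorem 9.21].

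*Proof.* Put $k=6m^2$, $b=\lfloor1/(6\varepsilon)\rfloor-1$ and $N=\lfloor nb/2\rfloor$. Choose $x\in\{0,1\}^N$ uniformly, and give unit weight to each key $i$ with $x_i=1$. Next choose a uniform ordered tuple $J$ of $k$ distinct keys from $\{1,\dots,N\}$. Add $b$ to each of them and to a further key 0.

We have $W\le nb$ and $w_{\max}=b+\mathrm{OR}(x_J)$, so $\rho^*w_0=1-\mathrm{OR}(x_J)/(b+1)$. Define
$$F(\xi)=\Pr(0\notin S\mid x_J=\xi),\qquad \xi\in\{0,1\}^k.$$
By hypothesis, $(b+1)F$ is within $(b+1)\varepsilon\le1/6$ of OR.

Write $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$. For a set $A$ of $\ell\ge1$ positions in $J$, the corresponding Fourier coefficient is
$$\hat F(A)=\mathbb E\bigl[\mathbf 1\{0\notin S\}\,\chi_{J_A}(x)\bigr].$$
Fix the random bits of the scheme, and let $\sigma(x)$ be its state after reading $x$. The event $0\notin S$ is determined by $\sigma(x)$ and $J$. Averaging over $J$ turns the expectation above into $\mathbb E[P_{\sigma(x)}(x)]$, where
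$$P_\sigma=\binom N\ell^{-1}\sum_{|I|=\ell}g_\sigma(I)\chi_I,\qquad 0\le g_\sigma(I)\le1.$$
By orthogonality, $\|P_\sigma\|_2\le\binom N\ell^{-1/2}\le(\ell/N)^{\ell/2}$. Taking $p=2+s/\ell$, we obtain
$$\mathbb E|P_{\sigma(x)}(x)|\le\Bigl(\sum_\sigma\|P_\sigma\|_p^p\Bigr)^{1/p}\le2^{s/p}\Bigl(\frac{s+\ell}{N}\Bigr)^{\ell/2}\le\lambda^\ell,$$
where $\lambda=2\sqrt{(s+n)/N}$. Averaging over the random bits gives $|\hat F(A)|\le\lambda^{|A|}$.

Suppose that the absolute values of the coefficients of degree at least $m$ summed to less than $\varepsilon$. Deleting those terms from $(b+1)F$ would leave a polynomial of degree below $m=\sqrt{k/6}$ that is within less than $1/3$ of OR, which is impossible. Hence
$$\varepsilon\le\sum_{\ell\ge m}\binom k\ell\lambda^\ell\le\sum_{\ell\ge m}(18m\lambda)^\ell.$$
This forces $18m\lambda\ge\varepsilon^{1/m}/4$. Since $N=\Omega(n/\varepsilon)$, the result follows. ∎

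**Theorem 3.** *Let $n\ge3$ and $U\ge2n$. If a one-pass scheme with $s$ bits of memory has appearance probabilities $\min(1,\tau^*w_i)$ on all streams with integer increments, then*
$$s+2n\ge\tfrac14\,U^{1-1/(n-1)}.$$

*Proof.* Put $N=U/2$ and $k=n-1$. Encode a uniform $x\in\{0,1\}^N$ by $N$ unit weights, as in the Index reduction above. Choose a uniform $k$-subset $J$ of $\{1,\dots,N\}$, and let $c$ be its least element. Add $N-1$ to $c$, and add $2N$ to each of the other $n-2$ keys of $J$.

The keys outside $J\setminus\{c\}$ have total weight $R=2N-1-\sum_{i\in J\setminus\{c\}}x_i$. Their probabilities sum to at least 2, so $\tau^*\ge2/R$. If $x_J\ne0$, then $w_c\ge R/2$, so $c$ appears with probability 1. If $x_J=0$, then $\tau^*=2/(2N-1)$, and $c$ is omitted with probability $1/(2N-1)$. Overall, therefore, $\Pr(c\notin S)\ge2^{-k}/U$.

There are finitely many inputs. So, for almost every value of the random bits, the scheme omits $c$ only when $x_J=0$. Fix such a value. Let $Z_\sigma$ be the set of coordinates that vanish on every $x$ leading to state $\sigma$, and put $Z=Z_{\sigma(x)}$. The scheme can omit $c$ only if $J\subseteq Z$.

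State $\sigma$ has probability at most $2^{-|Z_\sigma|}$, so $\Pr(|Z|\ge s+t)\le2^{-t}$ for $t\ge0$. Consequently
$$\mathbb E[|Z|^k]^{1/k}\le s+(k!)^{1/k}/\ln2\le s+2k.$$
Thus $\Pr(J\subseteq Z)\le((s+2k)/N)^k$. Averaging over the random bits and comparing with $2^{-k}/U$ proves the claim. ∎

## 3. Operations on Cascades

A cascade has levels $0,\dots,d$. Choose a uniformly random affine bijection of $\mathbb F_2^d$, with coordinate functions $h_0,\dots,h_{d-1}$. Level $j$ handles the keys in
$$G_j=\{i:h_0(i)=\dots=h_{j-1}(i)=0\},$$
an affine space of size $K_j=2^{d-j}$. Given the earlier functions, the restriction of $h_j$ to $G_j$ is uniform over the $2K_j-2$ nonconstant affine functions on $G_j$. Counting these functions shows that, for distinct $c,i\in G_j$,
$$\Pr\bigl(h_j(c)=0\bigr)=\frac12,\qquad \Pr\bigl(h_j(c)=0,\ h_j(i)=1\bigr)=\frac{K_j}{4(K_j-1)}. \tag{6}$$

Let $w^j$ be the vector of weight received by level $j$, with $w^0=w$. The level holds part of this weight in a table $r^j$ and *spills* the rest, $e^j=w^j-r^j$. It keeps a sparse estimate $y^j$ of $e^j$. Spilled weight passes to the next level if $h_j(i)=0$ and is dropped otherwise. The level also stores the total spilled weight $E_j$ and the total dropped weight $B_j$. We put $D_j=E_j/M$. The quantities $r,e,y,E,D$ of Section 2 are those of level 0.

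**Insert.** All tables and totals start at zero. An update $(i,a)$ is processed by calling Algorithm 2 with $j=0$.

> **Algorithm 2: Insert$(j,i,a)$**
>
> 1. Add $a$ to $r^j_i$. If $r^j$ has fewer than $3M$ nonzero entries, return.
> 2. Let $\theta$ be the $M$th largest entry of $r^j$.
> 3. For each key $k$ in $r^j$, in order of entry:
>    - Set $\alpha=\min(r^j_k,\theta)$. Subtract $\alpha$ from $r^j_k$, and add it to $y^j_k$ and $E_j$.
>    - If $y^j$ has $3M$ nonzero entries, compact it.
>    - If $h_j(k)=0$, call Insert$(j+1,k,\alpha)$. Otherwise add $\alpha$ to $B_j$.

To *compact* $y^j$, repeat the following step while it has two entries $a,b$ strictly between 0 and the current value of $D_j$. Put $\beta_1=\min(D_j,a+b)$ and $\beta_0=a+b-\beta_1$. Replace $(a,b)$ by $(\beta_1,\beta_0)$ with probability $(a-\beta_0)/(\beta_1-\beta_0)$, and by $(\beta_0,\beta_1)$ otherwise.

This is the pivotal step of [8], which EB-PPS uses to combine partial items. Each step moves an entry to 0 or to $D_j$, and at most $M+1$ nonzero entries remain at the end.

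Let $\mathcal F_j$ denote all random choices at levels before $j$. Together with the stream, these determine $w^j$, $r^j$ and $e^j$.

**Theorem 4.** *At each level $j$, the vector $y^j$ is nonnegative and vanishes wherever $e^j$ does, and*
$$e_i^j\le D_j,\qquad |y^j|=E_j,\qquad |y_i^j-e_i^j|\le D_j.$$
*Given $\mathcal F_j$, the vector $y^j$ is independent of $h_j$ and has mean $e^j$. For every fixed real vector $f$,*
$$\operatorname{var}\bigl(\langle y^j,f\rangle\mid\mathcal F_j\bigr)\le2D_j\sum_i e_i^jf_i^2. \tag{7}$$

*Proof.* Condition on $\mathcal F_j$ and omit the index $j$. One execution of line 3 spills at most $\theta$ from each key and at least $M\theta$ in total. Hence $e_i\le E/M=D$.

Spills change $y$ and $e$ by equal amounts. Pivotal steps preserve the total and the conditional mean of $y$, create no new nonzero entries, and do not involve $h$. Both entries in a pivotal step end up at most $D$, and $D$ never decreases. Thus $0\le y_i\le e_i+D$, which together with $e_i\le D$ gives $|y_i-e_i|\le D$.

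For $i\ne k$, consider the product $(y_i-e_i)(y_k-e_k)$. A spill leaves it unchanged. A pivotal step involving at most one of the two keys preserves its conditional mean. A step involving both preserves the means of $y_i$ and $y_k$ and does not increase $y_iy_k$, because $\beta_0\beta_1\le ab$. Therefore $\operatorname{cov}(y_i,y_k)\le0$.

Since $|y|$ is constant, each row of the covariance matrix sums to zero. It follows that
$$\operatorname{var}\langle y,f\rangle=\sum_{i<k}-\operatorname{cov}(y_i,y_k)(f_i-f_k)^2\le2\sum_i\operatorname{var}(y_i)f_i^2.$$
Finally, $\operatorname{var}(y_i)=\mathbb E[y_i(y_i-e_i)]\le De_i$. ∎

**Probe.** Algorithm 3 follows a key $c$ down the cascade, subtracting from $T$ the weight held for $c$ at each level. Once the comparison between $w_c$ and $T$ is settled, it reports an amplified estimate of their difference. If it loses the key before then, it returns $T$, which is consistent with either outcome.

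> **Algorithm 3: Probe$(c,T)$**
>
> Set $s=T$ and $\omega=1$. For $j=0,\dots,d$:
>
> 1. Subtract $r_c^j$ from $s$.
> 2. If $s\le0$ or $s\ge2D_j$, return $T+\omega(y_c^j-s)$.
> 3. If $h_j(c)=1$, return $T$.
> 4. Multiply $\omega$ by $\bigl(4(1-1/K_j)B_j+2y_c^j\bigr)/E_j$.

The usual multiplier in line 4 would be 2, the reciprocal of the survival probability. That choice is unbiased, but its error can double at each level that passes on nearly all of its spilled weight. Our multiplier is instead nearly proportional to the weight *dropped*. It has mean 2 given that $c$ survives, and its product with the surviving weight is at most slightly more than $E_j$ on every run.

**Theorem 5.** *If $M\ge4d$, the value $z$ returned by Algorithm 3 satisfies (P1)–(P3).*

*Proof.* Level $d$ handles one key and never spills. Thus $D_d=0$, and the algorithm returns at level $d$ at the latest. If it passes line 2 at level $j$, then $E_j>0$, so line 4 is well defined.

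Put $g=w_c-T$. Let $\omega_j$ be the value of $\omega$ on entering level $j$, and let $s_j$ be the value of $s$ after line 1. If the probe reaches level $j$, then no weight of $c$ was dropped at an earlier level. Hence
$$g=e_c^j-s_j. \tag{8}$$

We start with (P2) and (P3). Returning $T$ satisfies (P2), so consider a return in line 2.

- Suppose that $s_j\le0$. Then $z\ge T$. If also $g\le0$, then (8) forces $e_c^j=s_j=0$, so $y_c^j=0$ and $z=T$.
- Suppose that $s_j\ge2D_j$. Then $z\le T$, since $y_c^j\le2D_j$. If also $g\ge0$, then $D_j\ge e_c^j\ge s_j\ge2D_j$. All of these quantities are then zero, and again $z=T$.

This proves (P2). If $r_c\ge T$, the probe returns $r_c+y_c$ at level 0, which proves (P3).

Next we prove unbiasedness. Define $\xi_j=\omega_jg$ if the probe reaches level $j$, and $\xi_j=z-T$ if it has already returned. Then $\xi_0=g$ and $\xi_{d+1}=z-T$. We claim that $(\xi_j)$ is a martingale with respect to $(\mathcal F_j)$.

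The test in line 2 is determined by $\mathcal F_j$. If the probe returns there, the increment is $\omega_j(y_c^j-e_c^j)$, which has conditional mean zero. If it passes line 2, then $\xi_{j+1}=A_c\xi_j$, where
$$A_c=\mathbf 1\{h_j(c)=0\}\,\frac{4(1-1/K_j)B_j+2y_c^j}{E_j}. \tag{9}$$
Since $B_j=\sum_i e_i^j\mathbf 1\{h_j(i)=1\}$, equation (6) and Theorem 4 give
$$\mathbb E[A_c\mid\mathcal F_j]=\frac{(E_j-e_c^j)+e_c^j}{E_j}=1.$$
This proves the claim, and so $\mathbb E[z]=w_c$.

It remains to bound the error. We have $0\le A_c\le4(B_j+D_j)/E_j\le5$ and $E_{j+1}\le E_j-B_j$. The inequality $4ab\le(a+b)^2$ gives
$$A_cE_{j+1}\le\frac{4(B_j+D_j)(E_j-B_j)}{E_j}\le(1+1/M)^2E_j.$$
Therefore, at every level that the probe reaches,
$$\omega_jD_j\le(1+1/M)^{2d}D\le2D. \tag{10}$$

A return in line 2 at level 0 has error at most $D$. In every other case, $0<s_0<2D$, so (8) gives $|g|\le2D$. This bounds the error of a return in line 3.

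For a return in line 2 at a level $j\ge1$, the same argument at level $j-1$ gives $|g|\le2D_{j-1}$. Hence $|y_c^j-s_j|\le D_j+|g|\le3D_{j-1}$, and by (10),
$$|z-T|\le15\,\omega_{j-1}D_{j-1}\le30D.$$
Thus $|z-w_c|\le32D$ in all cases. ∎

Probes of different keys share their random choices. Nevertheless, their errors add up essentially as independent errors would.

**Theorem 6.** *Let $H$ be a fixed set of at most $M$ keys, and let $z_c=\mathrm{Probe}(c,T)$. There is an absolute constant $C$ such that, for every real vector $f$,*
$$\operatorname{var}\Bigl(\sum_{c\in H}f_cz_c\Bigr)\le CD^2\sum_{c\in H}f_c^2.$$

*Proof.* Condition on $\mathcal F_j$, and consider two distinct keys $c,c'$ whose probes pass line 2 at level $j$. We first show that
$$1\le\operatorname{var}(A_c)\le25,\qquad |\operatorname{cov}(A_c,A_{c'})|=O(1/M). \tag{11}$$
The variance bounds hold because $A_c\in[0,5]$ has mean 1 and vanishes with probability at least $1/2$.

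For the covariance, note that $K_j\ge M$, since $E_j>0$ and $e_i^j\le E_j/M$. Put $I_c=\mathbf 1\{h_j(c)=0\}$ and
$$X=\frac{2B_j}{E_j}-1=-\sum_i\frac{e_i^j}{E_j}(-1)^{h_j(i)}.$$
By (9), $A_c=2I_c(1+X)+O(1/M)$ uniformly. Hence
$$\mathbb E[A_cA_{c'}]=4\,\mathbb E[I_cI_{c'}(1+X)^2]+O(1/M).$$

Replacing $h_j$ by a uniform affine function on $G_j$, possibly constant, changes the expectation on the right by $O(1/K_j)$. The values of such a function at any three distinct points are independent. Under this distribution,
$$4\mathbb E[I_cI_{c'}]=1,\qquad 4\mathbb E[I_cI_{c'}X]=-\frac{e_c^j+e_{c'}^j}{E_j},\qquad \mathbb E[X^2]=\sum_i\Bigl(\frac{e_i^j}{E_j}\Bigr)^2\le\frac1M.$$
Thus $\mathbb E[A_cA_{c'}]=1+O(1/M)$, which proves (11).

Now sum the martingales from Theorem 5 with coefficients $f_c$. The variance we want is the sum, over levels, of the expected squared increments. Split each increment into the contribution of probes that return in line 2 and that of probes that pass it. This costs at most a factor of 2.

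By (7) and (10), the first contribution has conditional variance at most $8D^2\sum f_c^2$, where the sum is over the probes returning in line 2 at that level. Each key is counted at most once over all levels.

The second contribution is $\sum_c t_{c,j}(A_c-1)$. Here $t_{c,j}=f_c\xi_{c,j}$ if the probe of $c$ passes line 2 at level $j$, and $t_{c,j}=0$ otherwise. By (11), the Cauchy–Schwarz inequality and $|H|\le M$, its conditional variance is $O(\sum_ct_{c,j}^2)$. Finally, applying $\operatorname{var}(A_c)\ge1$ to the martingale of the single key $c$ gives
$$\sum_j\mathbb E[t_{c,j}^2]\le f_c^2\operatorname{var}(z_c)\le(32D)^2f_c^2.$$
Summing over $c$ completes the proof. ∎

**Union.** Take two cascades that use the same functions $h_j$ and independent compaction coins. At each level, add their totals $E_j$ and $B_j$ and their vectors $y^j$, compacting if the sum has at least $3M$ nonzero entries. Then move each entry of the second cascade's table $r^j$ into the first cascade by calling Insert at level $j$.

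The inequalities $e_i^j\le E_j/M$ and $y_i^j\le e_i^j+E_j/M$ are preserved under addition. So are exact totals, unbiasedness and, by conditional independence, nonpositive covariances. Theorem 4 therefore holds after any fixed sequence of insertions and unions, as does (8). The proofs of Theorems 1, 5 and 6 then apply unchanged, whether or not the merged streams share keys.

## 4. Algorithmic Runtime

We store each table as a chained hash table and count the parity of a word as one operation. Initialization takes $O(Md)$ expected time, including the choice of the affine bijection.

**Theorem 7.** *With $M=\Theta(n/\varepsilon+\log U)$, EU-PPS uses $O(\varepsilon^{-1}n\log U+\log^2U)$ words on every run. After initialization, it processes any $t$ updates in $O(t)$ expected time.*

*Proof.* Each of the $d+1$ levels stores two tables of $O(M)$ entries, two totals and at most one affine function. This gives the memory bound.

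One execution of lines 2 and 3 of Insert takes $O(M)$ expected time, excluding compactions and recursive calls, if we use linear-time selection. It leaves fewer than $M$ keys in $r^j$, so more than $2M$ calls at that level precede each execution. Similarly, a compaction takes $O(M)$ time and is preceded by $\Omega(M)$ spills. The work at a level is thus linear in the number of calls it receives.

Let $t_j$ be that number. Level $j$ makes at most $3t_j/2$ spills, and these are determined by $\mathcal F_j$. By (6), each is passed on with conditional probability $1/2$. Hence $\mathbb E[t_{j+1}]\le\frac34\mathbb E[t_j]$, and $\sum_j\mathbb E[t_j]\le4t$. ∎

Extracting a sample takes $O(M\log M+n\log U)$ expected time. We sort $r$ to find $T$, make at most $4n$ probes, and round a vector with $O(M)$ nonzero entries.

For integer increments, every stored weight is a multiple of $1/M$ and is at most $W$. Words of $O(\log(UWM))$ bits therefore suffice. For small $\varepsilon$ and $n\ge24\lceil\log_2(1/\varepsilon)\rceil^2$, Theorems 2 and 7 thus match up to logarithmic factors.

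## 5. Example Use Case: Estimating Loss from a Query Log

Suppose that the keys are queries submitted to a classifier and that $w_i$ is the traffic for query $i$. Learning the loss $\ell_i$ on a query requires a human label, and we can afford labels for $n$ distinct queries. We want to estimate the traffic-weighted loss $\mu=\sum_iw_i\ell_i/W$.

If the weights are feasible, Theorem 1 shows that the plain average of $\ell_i$ over an EU-PPS sample is unbiased for $\mu$. No reweighting is needed, which matters because the weights of the sampled keys are unknown. Correct appearance probabilities do not by themselves ensure accuracy, however, since keys could be sampled in strongly correlated groups. The next theorem rules this out.

We use Chauvet's theorem [4] that a sample total has no larger variance under ordered pivotal sampling than under sampling with replacement with the same expected counts. After adding a dummy key with $f=0$ to make $|v|$ an integer, it implies
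$$\operatorname{var}\Bigl(\sum_{i\in S}f_i\Bigm|v\Bigr)\le\sum_iv_if_i^2. \tag{12}$$

**Theorem 8.** *There is an absolute constant $C'\ge500$ such that the following holds in both modes when $M\ge\max(C'n/\varepsilon,4d)$. Let $\pi_i=\Pr(i\in S)$. For every real vector $f$ with $\sum_i\pi_if_i=0$,*
$$\operatorname{var}\Bigl(\sum_{i\in S}f_i\Bigr)\le(1+\varepsilon)\sum_i\pi_if_i^2.$$

*Proof.* If $E=0$, this follows from (12). Otherwise use the notation of Theorem 1, and put $\bar w=\mathbb E[\bar u]$ and $Q=\sum_i\bar w_if_i^2$. By (2), we have $\langle\bar w,f\rangle=0$ and $Q/T\le2\sum_i\pi_if_i^2$. By (12) and the law of total variance, it suffices to prove that $\mathbb E\langle v,f\rangle^2=O(\gamma Q/T)$.

Line 7 and the independence of the cascades give
$$\mathbb E\langle v,f\rangle^2\le\frac2{T^2}\Bigl(\operatorname{var}\langle\bar u,f\rangle+\mathbb E[\Delta^2]\;\mathbb E\langle q,f\rangle^2\Bigr).$$

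Outside $H$, we have $\bar u_i=r_i+y_i$ and $e_i\le\bar w_i$. By (7), this part of $\langle\bar u,f\rangle$ has variance at most $2DQ$. On $H$, we have $\bar w_i\ge T/2$, and by (P2) each $\bar u_i$ is either always its probe or always $T$. By Theorem 6, this part has variance $O(D^2Q/T)$. Hence $\operatorname{var}\langle\bar u,f\rangle=O(DQ)$.

Applying (7) and Theorem 6 to $\Delta=\sum_{i\in H}(r_i+y_i-u_i)$ gives $\mathbb E[\Delta^2]=O(nD^2)$. Since $q$ is a probability vector supported outside $H$, with $q_i\le2y_i/E$,
$$\mathbb E\langle q,f\rangle^2\le\sum_i\mathbb E[q_i]f_i^2\le\frac{2Q}{MD}.$$
Altogether, $\mathbb E\langle v,f\rangle^2=O(DQ/T^2)=O(\gamma Q/T)$. ∎

For feasible weights, take $f_i=\ell_i-\mu$. The sample average then has variance at most $(1+\varepsilon)\sigma^2/n$, where $\sigma^2$ is the variance of the loss on a single traffic-weighted draw.

The same guarantees hold under exponential time decay at rate $\lambda$. It suffices to multiply an increment arriving at time $t$ by $\exp(\lambda t)$, since the target probabilities do not change when all weights are rescaled.

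## 6. Conclusion

Exact PPS sampling does not require aggregated data. Whenever a PPS sample of size $n$ exists, EU-PPS draws one from a stream of increments using $O(n\log U+\log^2U)$ words, although deciding whether it exists takes linear memory. When none exists, both the proportional and the capped compromise remain exactly attainable, with a small and provably necessary loss in the constant. We do not know whether the factor $\log U$ in the number of words is necessary, or whether the dependence on $\varepsilon$ is optimal in capped mode.
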